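# A short proof of the Kiefer–Wolfowitz bound for the cumulative sum diagram with unequally spaced design points

Claude

*Autonomous unpublished manuscript*

Running headline: A short proof for the cusum diagram.

## Abstract

In isotonic regression, the cumulative sum diagram and its greatest convex minorant are known to differ uniformly by $O_P((\log n/n)^{2/3})$. Pal and Woodroofe proved this for i.i.d. centered errors with a finite moment generating function, a regression slope bounded away from zero and infinity, and design points whose empirical distribution is within $o(n^{-1/3})$ of a law with density bounded in the same way. A short proof of their theorem is given. A straight line is drawn through each vertex of the diagram, and a single Chernoff bound shows that all these lines, once slightly lowered, lie below the diagram. No strong approximation, blocking, localization or modulus of continuity is needed. For fixed designs satisfying the same conditions, the method also identifies the tail condition on the errors that is necessary and sufficient for the rate.

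**Keywords:** Chernoff bound, cumulative sum diagram, greatest convex minorant, isotonic regression, Kiefer–Wolfowitz theorem.

## 1 Introduction

The least squares estimator of an increasing regression function is the slope of the greatest convex minorant (GCM) $\tilde G_n$ of the cumulative sum diagram (CSD) $G_n$. The diagram is linear in the data, while its minorant is not. It is therefore useful to know when one may replace the other. Pal & Woodroofe (2006) showed that, in the supremum norm,

$$\|G_n-\tilde G_n\|=O_P\big(n^{-2/3}(\log n)^{2/3}\big). \tag{1}$$

They assume a regression slope and a limiting design density that are bounded above and away from zero, a design discrepancy of order $o(n^{-1/3})$, and i.i.d. centered errors with a finite moment generating function. This article gives an elementary proof of (1) under the same conditions.

The earlier proofs known to us follow one of two routes. The first is due to Kiefer & Wolfowitz (1976), who treated decreasing densities; Balabdaoui & Wellner (2007) give an updated account. The diagram is interpolated on a coarse grid, the interpolant is shown to be convex with high probability, and Marshall's lemma reduces the problem to a random and a deterministic interpolation error. Pal & Woodroofe (2006) take this route, using the embedding of Komlós, Major & Tusnády (1975) and Lévy's modulus of continuity.

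The second route is that of Durot & Tocquet (2003), who obtained (1) for equally spaced designs and showed the order to be exact. Durot & Lopuhaä (2014) extended it to a general setting. One proves that the minorant at each point depends, with high probability, only on a small window, and then bounds the oscillation over all windows. This is done for an approximating process, usually Gaussian, though Durot & Lopuhaä note that direct tail bounds can serve instead. Both routes thus need one probability estimate for the shape at large scales and another for the fluctuations at small scales.

The proof below needs only one estimate. Through each vertex of the diagram, draw the line whose slope is given by the true regression function there. The distance in (1) is at most the largest amount by which these lines rise above the diagram. That amount is a maximum of $(n+1)^2$ sums of independent variables with nonpositive means, and one exponential moment bound handles all of them. The design enters only through the number of means in a short interval.

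The tools are classical. Lines below a function lie below its convex minorant (see Rockafellar, 1970), and the probability estimate is the method of Chernoff (1952). Comparison with a line of deterministic slope also underlies the inverse process of Groeneboom (1985). The closest earlier step we know is in the proof of Lemma 2.1 of Durot & Lopuhaä (2014), where such a comparison is used to localize the hull. Here it bounds the distance itself, which makes the remaining steps unnecessary.

Section 2 states the theorem and counts the design points. Section 3 completes the proof. Section 4, which is not needed for the theorem, applies the same inequality to random designs, flat points and heavy-tailed errors.

## 2 Preliminary results

Let $0\le t_1\le\dots\le t_n\le1$ be the regressors, which may depend on $n$, and let $\Lambda_n(t)=\#\{i:t_i\le t\}/n$. The observations are

$$Y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\dots,n,$$

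where $\mu$ is continuously differentiable on $[0,1]$. Given the regressors, the errors are i.i.d. from a fixed distribution $F$, which has mean zero and a moment generating function that is finite near the origin. We treat the regressors as fixed unless stated otherwise. If they are random, the calculations are conditional on them.

The CSD $G_n$ is the function on $[0,n]$ that is linear between consecutive integers and satisfies

$$G_n(0)=0,\qquad G_n(j)=\frac1n\sum_{i=1}^jY_i,\quad j=1,\dots,n.$$

Its GCM $\tilde G_n$ is the largest convex function on $[0,n]$ that does not exceed $G_n$. Write

$$D_n=\|G_n-\tilde G_n\|,\qquad r_n=(\log n/n)^{1/3}.$$

The hypotheses are those of Pal & Woodroofe (2006).

**Assumptions:**

**A1** For some distribution function $\Lambda$ with density $\lambda$ on $[0,1]$, $\ \pi_n=\sup_t|\Lambda_n(t)-\Lambda(t)|=o(n^{-1/3})$.

**A2** $0<a\le\lambda\le b$ on $[0,1]$, for constants $a$ and $b$.

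**A3** $0<A\le\mu'\le B$ on $[0,1]$, for constants $A$ and $B$.

The proof will not use the bounds $a$ and $B$. From A1 it uses only that $\pi_n\le r_n$ for large $n$.

**Theorem 1** *In the model above, A1, A2 and A3 imply (1). More precisely, there are constants $C$ and $n_0$, depending only on $F$ and $b/A$, such that*

$$P(D_n>Cr_n^2)\le n^{-2}\qquad\text{whenever } n\ge n_0 \text{ and } \pi_n\le r_n. \tag{2}$$

We need one fact about the errors and one about the design. The function $\theta\mapsto\log Ee^{\theta\epsilon_1}$ is smooth near the origin, and it vanishes there together with its first derivative. Hence there are $K,\theta_0>0$ such that

$$Ee^{\pm\theta\epsilon_i}\le e^{K\theta^2} \tag{3}$$

for $0<\theta\le\theta_0$. For the design, put $\mu_i=\mu(t_i)$ and $\mu_0=\mu_1$, and define

$$N(\delta)=\max_j\ \#\{1\le i\le n:|\mu_i-\mu_j|<\delta\}.$$

**Lemma 1** *Under A2 and A3, $N(\delta)\le 2n(b\delta/A+\pi_n)$ for every $\delta>0$.*

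**Proof:** By A3, the points $t_i$ with $|\mu_i-\mu_j|<\delta$ lie in an interval of length $2\delta/A$. By A2, $\Lambda$ gives this interval mass at most $2b\delta/A$. Its mass under $\Lambda_n$ is larger by at most $2\pi_n$. ∎

## 3 The gap between the CSD and the GCM

For integers $0\le j,k\le n$, let

$$X_{jk}=n[G_n(j)-G_n(k)]+(k-j)\mu_j .$$

Thus $X_{jk}/n$ is the height above the diagram, at $k$, of the line through $(j,G_n(j))$ with slope $\mu_j/n$.

**Lemma 2** $\quad nD_n\le\max_{j,k}X_{jk}$.

**Proof:** Call the maximum $x$, fix $j$, and consider the lowered line

$$\ell(s)=G_n(j)+\frac{(s-j)\mu_j-x}{n}.$$

At each integer $k$ we have $\ell(k)-G_n(k)=(X_{jk}-x)/n\le0$, so $\ell\le G_n$ on $[0,n]$. Since $\ell$ is convex, $\ell\le\tilde G_n$. Evaluating at $j$ gives $G_n(j)-\tilde G_n(j)\le x/n$.

It suffices to check the integers, because $\tilde G_n$, like $G_n$, is linear between them. Indeed, the linear interpolant of $\tilde G_n$ at the integers is convex and lies between $\tilde G_n$ and $G_n$, so it equals $\tilde G_n$. ∎

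The next inequality holds for any design and any nondecreasing regression function.

**Proposition 1** *Suppose that $\mu_1\le\dots\le\mu_n$, and that the errors are independent and satisfy (3) for a given pair $K,\theta>0$. Then*

$$Ee^{n\theta D_n}\le(n+1)^2\exp\{K\theta^2N(K\theta)\}. \tag{4}$$

**Proof:** Since the means are ordered,

$$X_{jk}=\begin{cases}\displaystyle\sum_{j<i\le k}(\mu_j-Y_i)=\sum_{j<i\le k}\big(-\epsilon_i-|\mu_i-\mu_j|\big), & j\le k,\\[3ex] \displaystyle\sum_{k<i\le j}(Y_i-\mu_j)=\sum_{k<i\le j}\big(\epsilon_i-|\mu_i-\mu_j|\big), & j>k.\end{cases}$$

In either case, with $i$ running over the same range, independence and (3) give

$$\log Ee^{\theta X_{jk}}\le\theta\sum_i\big(K\theta-|\mu_i-\mu_j|\big)\le K\theta^2N(K\theta).$$

The last step holds because at most $N(K\theta)$ summands are positive and none exceeds $K\theta$. By Lemma 2, $e^{n\theta D_n}\le\sum_{j,k}e^{\theta X_{jk}}$, and (4) follows on taking expectations. ∎

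**Proof of Theorem 1**

Choose $n_0\ge3$ so that $r_n\le\theta_0$ for $n\ge n_0$, and set $C=5+2K(1+bK/A)$. Let $n\ge n_0$ and $\pi_n\le r_n$. Since $nr_n^3=\log n$, Lemma 1 gives

$$Kr_n^2N(Kr_n)\le 2Knr_n^2\,(bKr_n/A+\pi_n)\le(C-5)\log n. \tag{5}$$

Take $\theta=r_n$ in (4). As $(n+1)^2\le n^3$, we get $Ee^{nr_nD_n}\le n^{C-2}$. Markov's inequality now yields

$$P(D_n>Cr_n^2)=P\big(e^{nr_nD_n}>n^C\big)\le n^{-2},$$

which is (2). By A1, $\pi_n\le r_n$ for all large $n$, and (1) follows.

For random regressors, averaging (2) over the design gives, for $n\ge n_0$,

$$P(D_n>Cr_n^2)\le n^{-2}+P(\pi_n>r_n). \tag{6}$$

So (1) also holds when A1 is satisfied almost surely or in probability. ∎

## 4 Applications

The bounds in (2) are summable. For fixed regressors satisfying the assumptions of Theorem 1, the Borel–Cantelli lemma therefore gives $D_n=O(r_n^2)$ almost surely.

The same is true when the regressors are the order statistics of an i.i.d. sample from a bounded density, $\mu$ satisfies A3, and the errors are as in Section 2. The density need not be bounded away from zero. Indeed, the Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\pi_n>x)\le2e^{-2nx^2}$ for all $x>0$ (Massart, 1990), so the right side of (6) is summable.

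In the rest of this section the regressors are fixed.

**Flat points and unbounded design densities:**

Proposition 1 sees the design and the regression function only through $N$. Other bounds on $N$ therefore give other rates. For distribution functions, Fang (2019) obtained rates that depend on a degenerating curvature in the tail, under different conditions.

**Proposition 2** *Let the errors be as in Section 2, let A1 hold, and let $\mu$ be nondecreasing. In place of A2 and A3, suppose that for some $c>0$ and $0<\alpha\le1$, $\Lambda$ gives mass at most $c\delta^\alpha$ to $\{t:|\mu(t)-y|<\delta\}$ for all real $y$ and all $\delta>0$. Then*

$$D_n=O_P\big((\log n/n)^{(1+\alpha)/(2+\alpha)}\big).$$

**Proof:** The sets in question are intervals, so $N(\delta)\le n(c\delta^\alpha+2\pi_n)$. Take $\theta=(\log n/n)^{1/(2+\alpha)}$. Since $\alpha/(2+\alpha)\le1/3$, we have $\pi_n\le r_n\le\theta^\alpha$ for large $n$. Hence

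$$K\theta^2N(K\theta)=O(n\theta^{2+\alpha})=O(\log n).$$

By (4) and Markov's inequality, $D_n=O_P(\log n/(n\theta))=O_P(\theta^{1+\alpha})$. ∎

For a beta$(p,q)$ design density and $\mu$ satisfying A3, one may take $\alpha=\min(p,q,1)$. For a bounded design density and $\mu(t)=t^\gamma$ with $\gamma\ge1$, one may take $\alpha=1/\gamma$. In each case $D_n=o_P(n^{-1/2})$. We do not claim that the exponent is best possible in these examples.

**Errors with heavy tails:**

Durot & Lopuhaä (2014, Corollary 3.2) require only a finite third absolute moment, for design points within $O(n^{-2/3})$ of an equally spaced grid. Truncation extends the present proof to that moment condition and slightly beyond it, for every design allowed by A1 and A2.

**Proposition 3** *Assume A1, A2 and A3. Let the errors be i.i.d. from a fixed distribution with mean zero, with no condition on the moment generating function. Then (1) holds if and only if*

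$$P(|\epsilon_1|>x)=O\big(x^{-3}(\log x)^2\big)\qquad\text{as }x\to\infty. \tag{7}$$

**Proof:** Put $x_n=nr_n^2=n^{1/3}(\log n)^{2/3}$. Then $r_nx_n=\log n$, and for each fixed $M>0$,

$$(Mx_n)^{-3}\big(\log(Mx_n)\big)^2\sim\frac1{9M^3n}. \tag{8}$$

Suppose that (7) holds, so that $E|\epsilon_1|^{5/2}<\infty$. Fix $M\ge1$, and let

$$\epsilon_i'=\epsilon_i1\{|\epsilon_i|\le Mx_n\},\qquad \eta_i=\epsilon_i'-E\epsilon_i'.$$

Let $D_n'$ be the distance computed with the errors $\eta_i$. Adding a constant to every observation adds the same linear function to the CSD and the GCM. Hence $D_n=D_n'$ unless some $|\epsilon_i|$ exceeds $Mx_n$. By (7) and (8), $\limsup_nP(D_n\ne D_n')\le c/M^3$, where $c$ does not depend on $M$.

Take $\theta=r_n/(14M)$, so that $\theta|\eta_i|\le(\log n)/7$. We have $E\eta_i^2\le\sigma^2=E\epsilon_1^2$ and $E|\eta_i|^{5/2}\le2^{5/2}E|\epsilon_1|^{5/2}$. Also,

$$e^y\le1+y+y^2+|y|^{5/2}e^{|y|}$$

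for all real $y$, as one sees by treating $|y|\le1$ and $|y|>1$ separately. Therefore

$$Ee^{\pm\theta\eta_i}\le1+\theta^2\big[\sigma^2+O(\theta^{1/2}n^{1/7})\big].$$

Since $\theta^{1/2}n^{1/7}\to0$, the $\eta_i$ satisfy (3) for this $\theta$ and $K=\sigma^2+1$ when $n$ is large. As $\theta\le r_n$, (4) and (5) give $Ee^{n\theta D_n'}\le n^{C-2}$, with $C=5+2K(1+bK/A)$. Markov's inequality then shows that

$$\limsup_nP(D_n>14MCr_n^2)\le c/M^3.$$

Since $M$ is arbitrary, (1) follows.

Conversely, suppose that (1) holds. For $1\le j<n$, convexity gives $2\tilde G_n(j)\le G_n(j-1)+G_n(j+1)$, and so

$$2nD_n\ge Y_j-Y_{j+1}\ge\epsilon_j-\epsilon_{j+1}-B.$$

Thus there is an $M$ such that, for large $n$, with probability at least $1/2$ none of the $\lfloor n/2\rfloor$ independent differences $\epsilon_{2i-1}-\epsilon_{2i}$ exceeds $Mx_n$. With $p_n=P(\epsilon_1-\epsilon_2>Mx_n)$, this says $(1-p_n)^{\lfloor n/2\rfloor}\ge1/2$, whence $p_n=O(1/n)$.

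Let $m$ be a median of the errors. By independence, each of $P(\epsilon_1>m+Mx_n)$ and $P(\epsilon_2<m-Mx_n)$ is at most $2p_n$. Hence $P(|\epsilon_1-m|>Mx_n)=O(1/n)$. Since $x_n\uparrow\infty$ and $x_{n+1}/x_n\to1$, (8) gives (7). ∎

## 5 Conclusion

The theorem of Pal & Woodroofe (2006) follows from a count of design points, a lowered line and one exponential moment. The rate can be read from (4). Under A1–A3, the exponent there is at most of order $n\theta^3$ when $\theta\ge\pi_n$, and the sum over pairs of vertices adds a term of order $\log n$. The resulting bound on $D_n$ has order $\theta^2+\log n/(n\theta)$, and the two terms balance at $\theta=(\log n/n)^{1/3}$.

The method uses the independence of the increments of the diagram, and we have stated results for regression only. It gives an upper bound for $D_n$. For the matching lower bound with equally spaced designs, see Durot & Tocquet (2003).
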